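# Bounding the Covariance of Hogwild Gaussian Gibbs Sampling over All Schedules

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A simple way to parallelize a Gibbs sampler is to divide the variables among processors and let each processor work from outdated copies of the others' values. Johnson, Saunderson and Willsky [13, 14] named this method Hogwild Gibbs sampling and studied it on Gaussian models. They proved that if the precision matrix is generalized diagonally dominant, the sampler is stable and has the correct mean, however the variables are divided and however many local sweeps are run.

A linear solver also finds the mean. The reason to sample is to learn the uncertainty, and here there has been no guarantee of the same scope. The Hogwild covariance $\Sigma_{\rm Hog}$ is described in [13] only for exact local samples and to low order in the cross-processor interactions. We ask how wrong $\Sigma_{\rm Hog}$ can be under the worst schedule. In particular, can a stable sampler with the correct mean be arbitrarily overconfident?

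Our main contribution is a sharp answer under the same diagonal dominance hypothesis. It depends on one number $\gamma<1$, the block Jacobi convergence rate of the model with all interactions made attractive. Write $\Sigma$ for the target covariance. If the processors synchronize between rounds, as in [13], then

$$\frac{1}{1+\gamma}\,\Sigma\;\preceq\;\Sigma_{\rm Hog}\;\preceq\;\frac{1}{1-\gamma}\,\Sigma \tag{1.1}$$

for all local scan orders and iteration counts. Thus the sampler keeps more than half of the variance in every direction. If the processors never synchronize and messages suffer arbitrary delays, then

$$(1-\gamma)\,\Sigma\;\preceq\;\Sigma_{\rm Hog}\;\preceq\;\frac{1}{1-\gamma}\,\Sigma. \tag{1.2}$$

All four constants are optimal. When messages are at most $\tau$ rounds old, the worst factor by which a variance can be underestimated is exactly $2\tau$. The bounds rest on one combinatorial fact: $\Sigma$ is a sum over walks in the graphical model, and no schedule counts any walk twice.

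Section 2 reviews related work and Section 3 recalls walk-sums. Section 4 defines the schedules. Section 5 identifies the walks that a schedule counts, and Section 6 proves the bounds and their sharpness. Section 7 derives concentration inequalities for non-Gaussian models.

## 2 Related work

The closest work is [13, 14], surveyed in [1]. Its formula for exact local samples [13, Proposition 7.7.4] gives the extremal case of (1.1). We show that no other inner schedule has a worse worst case. For a fixed matrix splitting, the noise covariance that would make the sampler exact is known [11], and our identity (5.3) extends the comparison with that noise to arbitrary schedules. Gonzalez et al. [12] showed that fully synchronous updates give exact marginals on two-colorable graphs, and Corollary 5.3 characterizes the schedules with exact variances on attractive models. Other authors modify the algorithm to reduce or remove its bias [2, 18].

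De Sa et al. [9] and Daskalakis et al. [8] study asynchronous Gibbs sampling of discrete models under Dobrushin's condition. They bound bias, and in [8] also variance, by coupling with a sequential sampler. Their bounds depend on the expected delay. The bound (1.2) and the results of Section 7 assume nothing about the size of the delays. In this they resemble the theorem of Chazan and Miranker [6] on asynchronous linear solvers, which governs the mean.

Walk-sums are due to Malioutov et al. [15], who showed that loopy belief propagation computes wrong variances because it omits certain walks. Chandrasekaran et al. [4] used them to study nonstationary iterations for the mean. The expansion of a linear sampler along paths running backward in time comes from Hammersley's harness process; Ferrari and Niederhauser [10] compute covariances of sequential dynamics from the meetings of two such paths. We combine these two viewpoints in the presence of stale reads.

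## 3 Walk-sum background

The target is $\mathcal N(\mu,\Sigma)$, with $J=\Sigma^{-1}$ and $h=J\mu$. Rescaling variables affects none of our Gaussian results, so we write $J=I-R$ with $R$ symmetric and zero on the diagonal. Sites $i$ and $j$ are *adjacent* if $R_{ij}\neq0$. The symbol $\preceq$ denotes the semidefinite order, and $\le$ between matrices is entrywise.

Let $\bar R=(|R_{ij}|)$. Strict generalized diagonal dominance of $J$ is equivalent to $\rho(\bar R)<1$, which is also called *walk-summability*. We assume it throughout, except in Proposition 6.5. It holds for every *attractive* model, meaning one with $R\ge0$ and $J\succ0$.

A *walk* $w=(w_0,\dots,w_\ell)$, with $\ell\ge0$, is a sequence of successively adjacent sites. Its weight is $\phi(w)\triangleq\prod_{k=1}^{\ell}R_{w_{k-1}w_k}$. The Neumann series for $J^{-1}$ reads

$$\Sigma_{ij}=\sum_{w:\,i\to j}\phi(w). \tag{3.1}$$

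This series converges absolutely, which justifies the rearrangements below.

Given a partition of the sites into blocks, one for each processor, split $R=W+A$ into its within-block and cross-block parts. Let $\bar W$ and $\bar A$ be their entrywise absolute values, and put

$$D\triangleq I-W,\qquad \bar D\triangleq I-\bar W,\qquad \gamma\triangleq\rho(\bar D^{-1}\bar A).$$

Thus $D$ is the block diagonal of $J$. For the partition into singletons, $\gamma=\rho(\bar R)$.

**Lemma 3.1.** *We have $\bar D\succ0$ and $\gamma\le\rho(\bar R)<1$. Moreover:*

1. *$u^{\mathsf T}\bar Au'\le\gamma\,(u^{\mathsf T}\bar Du)^{1/2}(u'^{\mathsf T}\bar Du')^{1/2}$ for all vectors $u,u'$;*
2. *$H\triangleq\sum_{k\ge0}\bar A(\bar D^{-1}\bar A)^k\preceq\frac{\gamma}{1-\gamma}\bar D$;*
3. *$D^{-1}\preceq(1+\gamma)\Sigma$.*

*Proof.* Let $r=\rho(\bar R)$. Since $\rho(\bar W)\le r<1$, we have $\bar D\succ0$ and $\bar D^{-1}=\sum_k\bar W^k\ge|D^{-1}|$. From $0\le\bar A+r\bar W\le\bar R$ we get $\bar A+r\bar W\preceq rI$, that is, $\bar A\preceq r\bar D$. By the Perron–Frobenius theorem $\gamma$ is an eigenvalue of $\bar D^{-1}\bar A$, so $\gamma\le r$.

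The symmetric matrix $M=\bar D^{-1/2}\bar A\bar D^{-1/2}$ has norm $\gamma$. This gives (1), and also (2) because $H=\bar D^{1/2}M(I-M)^{-1}\bar D^{1/2}$. Finally, $|D^{-1}A|\le\bar D^{-1}\bar A$ implies $\rho(D^{-1}A)\le\gamma$. Hence $J=D-A\preceq(1+\gamma)D$, and inverting gives (3). □

## 4 Hogwild Gibbs model

We describe a sampler that has been running since the infinite past. Its *updates* are indexed in time order by the negative integers, with simultaneous updates ordered arbitrarily. A *schedule* specifies for each update $e$:

- the site $s(e)$ that it resamples, with every site occurring infinitely often;
- for each $j\ne s(e)$, the update $e\cdot j<e$ of site $j$ whose value it reads.

The values satisfy

$$x_e=h_{s(e)}+\sum_{j\ne s(e)}R_{s(e)j}\,x_{e\cdot j}+v_e,\qquad v_e\overset{\rm iid}{\sim}\mathcal N(0,1). \tag{4.1}$$

Let $o_i$ be the last update of site $i$. The *output* is $X=(x_{o_i})_i$, and $\Sigma_{\rm Hog}$ is its covariance.

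A walk can be traced backward in time by following reads. We write

$$[w]\triangleq(\cdots((o_{w_0}\cdot w_1)\cdot w_2)\cdots)\cdot w_\ell$$

for the update at which it ends. Iterating (4.1) shows that its unique solution bounded in mean square has

$$X_i=\mu_i+\sum_{w:\,w_0=i}\phi(w)\,v_{[w]}. \tag{4.2}$$

This is the limit of runs started from fixed values ever further in the past. For a periodic schedule it has the steady-state law studied in [13]. A finite run started from an exact sample is covered by prefixing it with an infinite sequential run.

A read $e\cdot j$ is *fresh* if it is the last update of $j$ before $e$. We consider three classes of schedules.

- A schedule *respects a partition* if all reads within a block are fresh. Reads across blocks may be arbitrarily old and out of order. Every schedule respects the partition into singletons.
- Such a schedule has *staleness* $\tau\ge1$ if the updates are divided into consecutive finite *rounds*, and each cross-block read in round $t$ returns the value held at the end of one of the rounds $t-\tau,\dots,t-1$.
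- A schedule is *bulk-synchronous* if it has staleness $1$. In this case we also let the partition change between rounds, and take $\gamma$ to be the maximum over the partitions used.

Within a round, a processor may resample its sites in any order and any number of times, including zero. Algorithms 7.1 and 7.2 of [13] are bulk-synchronous.

A schedule may not depend on the sampled values. It may be random and independent of the noise: the conditional mean is always $\mu$, so the covariance bounds survive averaging.

## 5 The walks that Hogwild counts

A walk $w$ from $i$ to $j$ can be traced from either end. For $0\le k\le\ell$, let

$$a_k\triangleq[(w_0,\dots,w_k)],\qquad b_k\triangleq[(w_\ell,\dots,w_k)].$$

Both are updates of site $w_k$. We say that $w$ is *captured* if $a_k=b_k$ for some $k$, and *missed* otherwise.

An ordered pair $(e,f)$ of updates at adjacent sites is a *race* if $e\cdot s(f)<f$ and $f\cdot s(e)<e$. In words, each reads a value older than the one the other writes. The later update of a race makes a read that is not fresh.

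**Lemma 5.1.** *If $w$ is captured, then $a_k=b_k$ for exactly one $k$, and no pair $(a_k,b_{k+1})$ is a race. If $w$ is missed, then $(a_k,b_{k+1})$ is a race for exactly one $k$.*

*Proof.* Reads go back in time, so $a_k-b_k$ is strictly decreasing in $k$. It is nonnegative at $k=0$ because $a_0=o_i$, and nonpositive at $k=\ell$ because $b_\ell=o_j$. Hence it either vanishes once or jumps once from a positive to a negative value, and not both. By definition, $(a_k,b_{k+1})$ is a race exactly when $a_{k+1}<b_{k+1}$ and $b_k<a_k$, which is such a jump. □

For a test vector $y$, equation (4.2) gives $y^{\mathsf T}(X-\mu)=\sum_ed_ev_e$, where

$$d_e\triangleq\sum_{w:\,[w]=e}y_{w_0}\phi(w),\qquad V\triangleq y^{\mathsf T}\Sigma_{\rm Hog}\,y=\sum_ed_e^2. \tag{5.1}$$

The coefficients $d_e$ are absolutely summable. Removing the last step of each walk shows that, for an update $g$ of site $i$,

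$$d_g=y_i\,\mathbf 1[g=o_i]+\sum_{f:\,f\cdot i=g}R_{s(f)i}\,d_f. \tag{5.2}$$

**Theorem 5.2.** *For every schedule, $(\Sigma_{\rm Hog})_{ij}$ is the sum of $\phi(w)$ over the captured walks from $i$ to $j$, each counted once. Furthermore,*

$$y^{\mathsf T}\Sigma y-V=\sum_{{\rm races}\ (e,f)}d_e\,R_{s(e)s(f)}\,d_f. \tag{5.3}$$

*Proof.* By (4.2), $(\Sigma_{\rm Hog})_{ij}$ is the sum of $\phi(w')\phi(w'')$ over walks $w'$ from $i$ and $w''$ from $j$ with $[w']=[w'']$. Following $w'$ and then the reverse of $w''$ identifies these pairs with walks from $i$ to $j$ having a marked position $k$ at which $a_k=b_k$. Lemma 5.1 gives the first claim.

In the same way, expanding the right side of (5.3) gives the sum of $y_{w_0}\phi(w)y_{w_\ell}$ over walks with a marked step at which $(a_k,b_{k+1})$ is a race. By Lemma 5.1 this counts each missed walk once. Now (5.3) follows from (3.1). □

Call the updates $[w]$ with $w_0=i$ the *ancestors* of $o_i$. They *form a sequential run* if each of them reads, at each adjacent site, the latest ancestor preceding it.

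**Corollary 5.3.** *For an attractive model and any schedule, $0\le\Sigma_{\rm Hog}\le\Sigma$ entrywise. The equality $(\Sigma_{\rm Hog})_{ii}=\Sigma_{ii}$ holds if and only if the ancestors of $o_i$ form a sequential run.*

*Proof.* All walk weights are positive, which gives the first claim. If $y$ is the $i$th coordinate vector, then $d_e$ is positive on the ancestors and zero elsewhere. By (5.3), equality holds exactly when no two ancestors race. Two updates $f<e$ at adjacent sites race exactly when $e\cdot s(f)<f$, which gives the stated condition. □

The condition depends only on the graph and the schedule. So a single correct Gaussian variance certifies that $X_i$ is computed by an ordinary Gibbs sampler, whichever Markov random field is placed on that graph.

## 6 Variance bounds

When the model or the vector $y$ has mixed signs, omitting walks can raise a variance as well as lower it. Bounding (5.3) relative to $V$ presents a further difficulty. One update can race with arbitrarily many others, so (5.3) involves sums of $|d_e|$ over long periods, whereas $V$ is a sum of squares. The next lemma compares the two with no dependence on the number of updates.

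### 6.1 A variation inequality

**Lemma 6.1.** *Fix a partition. Let $\mathcal F$ be an interval of updates, possibly infinite, whose within-block reads are fresh. Let $(u_e)_{e\in\mathcal F}$ be nonnegative and summable. Suppose that*

$$u_g\le\sum_{f\in\mathcal F:\,f\cdot s(g)=g}\bar W_{s(f)s(g)}\,u_f \tag{6.1}$$

*for each $g\in\mathcal F$ that is not the last update of its site in $\mathcal F$. Then the site totals $U_i\triangleq\sum_{e\in\mathcal F:\,s(e)=i}u_e$ satisfy*

$$U^{\mathsf T}\bar DU\le\sum_{e\in\mathcal F}u_e^2.$$

*Proof.* All sums run over $\mathcal F$. Fix an update $e$ of site $i$. If $f$ lies in the block of $i$ and reads an update $g<e$ of site $i$, then $f<e$ by freshness. Each $f$ reads only one update of site $i$, so summing (6.1) gives

$$\sum_{g<e:\ s(g)=i}u_g\le\sum_{f<e}\bar W_{s(f)i}\,u_f.$$

Multiply by $2u_e$ and sum over $e$. The left side becomes $U^{\mathsf T}U-\sum_eu_e^2$. The right side becomes $U^{\mathsf T}\bar WU$, because $\bar W$ is symmetric with zero diagonal. □

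Sakai [17] proved a related inequality for products of orthogonal projections, with a constant that depends on the order in which they are applied. Here the constant is $1$ for every order.

### 6.2 Periodic synchronization

**Theorem 6.2.** *Every bulk-synchronous schedule satisfies*

$$\frac1{1+\gamma}\Sigma\preceq\Sigma_{\rm Hog}\preceq\frac1{1-\gamma}\Sigma.$$

*Every schedule of staleness $\tau$ satisfies*

$$\Sigma_{\rm Hog}\succeq\frac{1}{1+(2\tau-1)\gamma}\Sigma\succ\frac1{2\tau}\Sigma.$$

*Proof.* Let $V_t$ be the sum of $d_e^2$ over round $t$, and let $U^{(t)}$ be the site totals of $|d_e|$ over that round. An update that is overwritten within its round is not an output, and is read only from its own block and round. By (5.2), Lemma 6.1 therefore applies to $u=|d|$ on each round, and gives $U^{(t)\mathsf T}\bar DU^{(t)}\le V_t$.

Suppose that $f<e$ race and lie in rounds $t'\le t$. The read $e\cdot s(f)$ is not fresh, so it crosses blocks. Also $t'>t-\tau$, since otherwise $e\cdot s(f)\ge f$. By (5.3) and Lemma 3.1(1),

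$$|y^{\mathsf T}\Sigma y-V|\le\sum_{|t-t'|<\tau}U^{(t)\mathsf T}\bar A\,U^{(t')}\le\gamma\sum_{|t-t'|<\tau}\frac{V_t+V_{t'}}2\le(2\tau-1)\gamma V.$$

When $\tau=1$ only the terms $t=t'$ occur, so each round may use its own partition. Both claims follow. □

For an attractive model run bulk-synchronously, Corollary 5.3 and Theorem 6.2 bracket every true marginal variance:

$$(\Sigma_{\rm Hog})_{ii}\le\Sigma_{ii}\le(1+\gamma)(\Sigma_{\rm Hog})_{ii}<2(\Sigma_{\rm Hog})_{ii}.$$

### 6.3 Arbitrary delays

Without rounds, races are no longer confined in time. We instead use the fact that each walk contains at most one of them.

**Theorem 6.3.** *Every schedule that respects the partition satisfies*

$$(1-\gamma)\Sigma\preceq\Sigma_{\rm Hog}\preceq\frac1{1-\gamma}\Sigma.$$

*In particular, these bounds hold for every schedule with $\gamma=\rho(\bar R)$.*

*Proof.* Call a walk *local* if it stays in one block. Call a walk of positive length a *bridge* if its first and last steps, which may coincide, cross blocks. The total absolute weight of the bridges from $i$ to $j$ is $H_{ij}$. Each nonlocal walk factors uniquely as a local walk $p$, followed by a bridge $m$, followed by the reverse of a local walk $p'$.

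*Upper bound.* Races occur only across blocks. By Lemma 5.1, every local walk is therefore captured, and a nonlocal walk is missed exactly when a step of its bridge gives a race. Along the bridge, the updates $a_k$ are determined by $m$ and $e=[p]$, and the updates $b_k$ by $m$ and $f=[p']$. So there is a sign $\sigma(e,m,f)$ that equals $+1$ when the walk is captured and $-1$ when it is missed.

Define $d^0_e$ as in (5.1), but using only local walks. By Theorem 5.2, $2V-y^{\mathsf T}\Sigma y$ is the contribution of the captured walks minus that of the missed walks. Hence

$$
\begin{aligned}
2V-y^{\mathsf T}\Sigma y&=y^{\mathsf T}D^{-1}y+\sum_{e,f}\ \sum_{{\rm bridges}\ m:\,s(e)\to s(f)}\sigma(e,m,f)\,d_e^0\,\phi(m)\,d_f^0\\
&\le y^{\mathsf T}D^{-1}y+U^{\mathsf T}HU,
\end{aligned}
$$

where $U$ holds the site totals of $|d^0|$.

The $d_e^0$ are the coefficients (5.1) for the model with precision $D$, in which every walk is captured. Thus they satisfy (5.2) with $W$ in place of $R$, and $\sum_e(d_e^0)^2=y^{\mathsf T}D^{-1}y$. Lemma 6.1, applied to the set of all updates, gives $U^{\mathsf T}\bar DU\le y^{\mathsf T}D^{-1}y$. By parts (2) and (3) of Lemma 3.1,

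$$2V-y^{\mathsf T}\Sigma y\le\frac{y^{\mathsf T}D^{-1}y}{1-\gamma}\le\frac{1+\gamma}{1-\gamma}\,y^{\mathsf T}\Sigma y.$$

This rearranges to $V\le y^{\mathsf T}\Sigma y/(1-\gamma)$.

*Lower bound.* We first write $|d|$ as a sum of nonnegative walk weights, treating cancellation as a loss of mass. By (5.2), for each update $g$ that is not an output there is $\theta_g\in[0,1]$ with

$$|d_g|=\theta_g\sum_{f:\,f\cdot s(g)=g}\bar R_{s(f)s(g)}\,|d_f|.$$

Set $\theta_{o_i}=0$ for every $i$, and define

$$\psi(w)\triangleq|d_{a_0}|\;|\phi(w)|\prod_{k=1}^{\ell}\theta_{a_k}.$$

Induction backward in time from the last update gives $|d_e|=\sum_{w:\,[w]=e}\psi(w)$.

Let $u_e$ be the part of this sum that comes from local walks, and now let $U$ denote the site totals of $u$. Then $0\le u_e\le|d_e|$, and $u$ satisfies (6.1) because $\theta\le1$. Lemma 6.1 gives $U^{\mathsf T}\bar DU\le V$.

By (5.3),

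$$y^{\mathsf T}\Sigma y-V\le\sum_{{\rm races}\ (e,f)}\ \sum_{[w']=e,\ [w'']=f}\psi(w')\,\bar R_{s(e)s(f)}\,\psi(w'').$$

For each term, join $w'$ to the reverse of $w''$ by the step from $s(e)$ to $s(f)$. By Lemma 5.1, different terms give different walks. The joining step crosses blocks, so the joined walk has a factorization $(p,m,p')$ in which $p$ is an initial segment of $w'$ and $p'$ is an initial segment of $w''$.

Replacing the factors $\theta$ beyond these two segments by $1$ bounds the term by $\psi(p)\,|\phi(m)|\,\psi(p')$. Summing over all factorizations and using Lemma 3.1(2),

$$y^{\mathsf T}\Sigma y-V\le U^{\mathsf T}HU\le\frac{\gamma}{1-\gamma}V.$$

Therefore $V\ge(1-\gamma)\,y^{\mathsf T}\Sigma y$. □

### 6.4 Sharpness

**Proposition 6.4.** *For each $\gamma\in(0,1)$, none of the four constants in (1.1) and (1.2) can be improved. The lower constant in (1.1) is optimal for each individual attractive model and partition. For each $\tau$, the constant $1/(2\tau)$ in Theorem 6.2 cannot be improved.*

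*Proof.* Take an attractive model and let the number of local sweeps per round tend to infinity. The covariance tends to that for exact local samples, which satisfies $\Sigma=(I+D^{-1}A)\Sigma_{\rm Hog}$ [13, Proposition 7.7.4]. The matrix $D^{-1}A=\bar D^{-1}\bar A$ has the eigenvalue $\gamma$. With two processors it also has the eigenvalue $-\gamma$, since changing the signs of one block conjugates it to its negative. So the constants $1/(1+\gamma)$ and $1/(1-\gamma)$ are approached.

For the remaining claims, take $n=3\tau$ sites, each on its own processor, and let

$$R=\frac{\gamma}{n-1}(\mathbf 1\mathbf 1^{\mathsf T}-I).$$

Number the rounds by $t\le0$, and divide the sites into groups $k=0,\dots,\tau-1$ of three sites each. Each site of group $k$ is resampled once in every round $t\le-k$ and is idle afterward. Every read in round $t$ returns the value from round $t-\tau$.

The residue classes of $t$ modulo $\tau$ then carry independent samplers. Each has covariance

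$$(I-R^2)^{-1}=\frac{1}{1-\gamma^2}\frac{\mathbf 1\mathbf 1^{\mathsf T}}n+\beta\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}n\Big),\qquad\beta\triangleq\Big(1-\frac{\gamma^2}{(n-1)^2}\Big)^{-1}.$$

Different groups take their outputs from different samplers, so $\mathbf 1^{\mathsf T}\Sigma_{\rm Hog}\mathbf 1=3/(1-\gamma^2)+\beta(n-3)$. Since $\mathbf 1^{\mathsf T}\Sigma\mathbf 1=n/(1-\gamma)$,

$$\frac{\mathbf 1^{\mathsf T}\Sigma_{\rm Hog}\mathbf 1}{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}=\frac1{\tau(1+\gamma)}+\beta(1-\gamma)\Big(1-\frac1\tau\Big).$$

This tends to $1-\gamma$ as $\tau\to\infty$, and to $1/(2\tau)$ as $\gamma\to1$. □

One might hope to replace diagonal dominance by stability, or by smallness of the signed rate $\rho(D^{-1}A)$. The two together are not enough.

**Proposition 6.5.** *For all $\epsilon,\delta\in(0,1)$ there are $J\succ0$ and a partition with $\rho(D^{-1}A)=\epsilon$ such that bulk-synchronous sampling with one forward sweep per round is stable, yet $y^{\mathsf T}\Sigma_{\rm Hog}y<\delta\,y^{\mathsf T}\Sigma y$ for some $y$.*

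*Proof.* Let $D_0\succ0$ have unit diagonal and Gauss–Seidel update matrix $S$, so that $\rho(S)<1$. On $K$ processors take

$$J=(I-\epsilon P)\otimes D_0,\qquad P=\frac{\mathbf 1\mathbf 1^{\mathsf T}-I}{K-1}.$$

The update matrix for one round is $I\otimes S+\epsilon P\otimes(I-S)$. Its eigenvalues are $\lambda+\alpha(1-\lambda)$, where $\lambda$ is an eigenvalue of $S$ and $\alpha\in\{\epsilon,-\epsilon/(K-1)\}$. It is therefore stable for large $K$.

The sum of the $K$ block vectors, divided by $\sqrt K$, has target covariance $D_0^{-1}/(1-\epsilon)$. It evolves with update matrix $\epsilon I+(1-\epsilon)S$ and noise covariance $D_0^{-1}-SD_0^{-1}S^{\mathsf T}$. Along a left eigenvector of $S$ with real eigenvalue $\lambda$, the ratio of its Hogwild variance to its target variance is

$$\frac{(1-\epsilon)(1-\lambda^2)}{1-(\epsilon+(1-\epsilon)\lambda)^2}=\frac{1+\lambda}{1+\epsilon+(1-\epsilon)\lambda}.$$

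It remains to make $\lambda$ close to $-1$. Let $Z$ have as its rows the unit vectors in the plane at angles $\pi j/L$, for $j=1,\dots,L$ and $L\ge3$. A Gauss–Seidel sweep for $ZZ^{\mathsf T}$ fixes $\ker Z^{\mathsf T}$ pointwise, and acts on $Z^{\mathsf T}x$ by projecting successively onto the lines orthogonal to the rows. Its eigenvalues are thus $1$, $0$ and the simple eigenvalue $-\cos^L(\pi/L)$, which tends to $-1$. A simple real eigenvalue stays real under small real perturbations. So we may take $D_0=(1-\eta)ZZ^{\mathsf T}+\eta I$, with $L$ large and then $\eta>0$ small. □

## 7 Non-Gaussian models

Theorem 5.2 also controls models whose dependence is dominated by that of an attractive Gaussian. Fix any schedule and give deterministic values to all updates before some time. Let each later update sample from the conditional law $\pi_i$ of a target $\pi$ at its site $i$, given the values it reads. Let $C\ge0$ be symmetric with zero diagonal and $\rho(C)<1$.

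**Theorem 7.1.** *For every schedule, the output $X$ has the following properties.*

1. *Suppose the state space is finite and $\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid x')\|_{\rm TV}\le\sum_jC_{ij}\mathbf 1[x_j\ne x_j']$. If $|F(x)-F(x')|\le\sum_ic_i\mathbf 1[x_i\ne x'_i]$ with $c\ge0$, then for $t>0$,*
$$\Pr\big(F(X)-\mathbb EF(X)\ge t\big)\le\exp\Big(-\frac{2t^2}{c^{\mathsf T}(I-C)^{-1}c}\Big).$$
2. *Suppose $\pi\propto e^{-\Phi}$ on $\mathbb R^n$, where $\Phi$ is twice continuously differentiable, $\partial_{ii}\Phi\ge1$, and $|\partial_{ij}\Phi|\le C_{ij}$ for $i\ne j$. Then $X$ is distributed as a $(1-\rho(C))^{-1/2}$-Lipschitz function of a standard Gaussian vector.*

*Proof.* Let $G_{ie}\ge0$ be the coefficient of $v_e$ in (4.2) for the Gaussian model $R=C$ under the same schedule. Corollary 5.3 gives $0\le GG^{\mathsf T}\le(I-C)^{-1}$ entrywise.

(1) We use the martingale coupling method, as in [7]. Take two runs that agree before an update $g$ and differ at $g$, and couple every later update optimally. For $e>g$, the disagreement probabilities satisfy $p_e\le\sum_jC_{s(e)j}\,p_{e\cdot j}$. Hence $p_{o_i}\le G_{ig}$. Now reveal the updates in time order. Given the past, the increment at $g$ of the Doob martingale of $F(X)$ lies in an interval of length $(c^{\mathsf T}G)_g$. The squared lengths sum to at most $c^{\mathsf T}(I-C)^{-1}c$, and the Azuma–Hoeffding inequality gives the claim.

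(2) Generate $x_e$ by applying to $v_e$ the increasing map that carries $\mathcal N(0,1)$ to the conditional law. The conditional potential $\varphi$ has $\varphi''\ge1$, so this map is 1-Lipschitz by Caffarelli's theorem [3].

If two such potentials satisfy $|\varphi'-\tilde\varphi'|\le\delta$, then $\tilde\varphi'(x+\delta)\ge\varphi'(x)$. The second law, shifted by $-\delta$, is thus below the first in likelihood ratio order. By symmetry, corresponding quantiles differ by at most $\delta$. For two noise sequences $v$ and $v'$ it follows that

$$|x_e-x'_e|\le|v_e-v'_e|+\sum_jC_{s(e)j}\,|x_{e\cdot j}-x'_{e\cdot j}|.$$

So $|X-X'|\le G|v-v'|$ entrywise, and $\|G\|^2=\|GG^{\mathsf T}\|\le1/(1-\rho(C))$. □

For the target itself, Chatterjee [5, Section 4.2] obtains the exponent $(1-\|C\|_2)t^2/\|c\|_2^2$, without assuming symmetry. For symmetric $C$, the exponent in part (1) is at least twice as large, and it holds under arbitrary delays. Part (2) gives the Hogwild law a logarithmic Sobolev inequality with constant $1-\rho(C)$, the constant that the criterion of Otto and Reznikoff [16] gives for $\pi$. Sequential sampling of an attractive Gaussian shows that this constant is optimal. Both parts describe fluctuations about the Hogwild mean, which may be biased outside the Gaussian case.

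## 8 Summary

We have determined the worst-case covariance error of Hogwild Gibbs sampling on generalized diagonally dominant Gaussian models. We showed that (1) every schedule counts each walk at most once, so covariances of attractive models are never overestimated (Theorem 5.2, Corollary 5.3); (2) bulk-synchronous sampling keeps more than half of the variance in every direction, and staleness $\tau$ keeps more than the fraction $1/(2\tau)$ (Theorem 6.2); (3) arbitrary delays change a variance by at most the factor $1/(1-\gamma)$ (Theorem 6.3); (4) these constants are sharp, and stability alone gives no such guarantee (Propositions 6.4 and 6.5); and (5) the same count of walks gives concentration bounds for non-Gaussian models that do not depend on the delays (Theorem 7.1). Schedules that depend on the sampled values remain outside this analysis.
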